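# DISINTEGRATION OF EXTENDED OBJECTS UNDER HALPERN-TYPE FORWARD-BACKWARD RESTORATION OF IMAGES WITH ISOLATED POINT SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative deblurring is studied in the continuous setting, with exact data and a Gaussian or band-limited blur. The image consists of an extended object with regular (for instance Lipschitz) support and finitely many point sources outside that support. We prove that the sources, however faint, destroy a fixed part of the object. Along a subsequence, the forward-backward iterates turn this part black and collect its light on sets of vanishing measure. In dimension one this happens to the whole object. The result covers the projected Landweber method and its Halpern-type versions with nonincreasing vanishing anchor weights and suitably safeguarded inertia. Related results are obtained for Tikhonov regularization and FISTA. For every $p<2$ we also construct an image in $L_p$ whose projected Landweber iterates do not converge even weakly in $L_1$, which is impossible for $p=2$. Finally, for the same blurs, a bounded anchor term is shown to recover in measure the absolutely continuous part of every nonnegative measure.

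**2020 Mathematics Subject Classification:** 47H05, 47J25, 65J22, 41A17, 94A08.

**Keywords:** Monotone inclusion, forward-backward splitting, Halpern iteration, image restoration, point source, extremal polynomial.

## 1. Introduction

Let $H$ be a real Hilbert space. Let $B$ be a maximal monotone operator on $H$, and let $A:H\to H$ be $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$. The solutions of the inclusion

$$0\in (A+B)x \tag{1.1}$$

are the fixed points of the forward-backward operator $T=(I+\lambda B)^{-1}(I-\lambda A)$, where $0<\lambda<2\alpha$. The two basic convergence results are the following.

**Theorem 1.1.** (see [3]) *If (1.1) has a solution, then $T^nx_0$ converges weakly to a solution for every $x_0\in H$.*

Convergence in norm may fail [15]. It is restored by the anchor of Halpern [13].

**Theorem 1.2.** ([24]; see also [25]) *Suppose that (1.1) has a solution. Let $u,x_0\in H$ and $\tau_n\in(0,1)$, with $\tau_n\to0$ and $\sum\tau_n=\infty$. Then $x_{n+1}=\tau_nu+(1-\tau_n)Tx_n$ converges strongly to a solution.*

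Adamu *et al.* [1] combined the anchor with inertia and a nonexpansive map $S$. For a constant step their scheme is

$$
\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad \alpha_n\|x_n-x_{n-1}\|\le\epsilon_n,\\
z_n=\gamma_nw_n+(1-\gamma_n)Tw_n,\\
y_n=s_nw_n+(1-s_n)Tz_n,\\
x_{n+1}=\tau_nu+\sigma_nw_n+(1-\tau_n-\sigma_n)Sy_n,
\end{cases}\tag{1.2}
$$

and they applied it to variational inequalities and to image restoration.

We consider a problem of both kinds. Let $\Omega\subset\mathbb R^d$ be an open cube, let $H=L_2(\Omega)$, and let $H_+$ be its positive cone. An image $z\ge0$ is observed through $b=Kz:=\psi*z\in L_2(\mathbb R^d)$. Put

$$f(x)=\tfrac12\|Kx-b\|^2,\qquad A=\nabla f,\qquad B=N_{H_+},\qquad Tx=\big(x+\lambda K^*(b-Kx)\big)_+ . \tag{1.3}$$

Iterating $T$ is the projected Landweber method, studied by Eicke [11] and by Piana and Bertero [20].

Theorems 1.1 and 1.2 require a solution in $H$. So do [1] and the recent proofs of weak convergence of FISTA [7, 16] (see [12] for the failure of norm convergence). Images in astronomy and microscopy, however, contain point sources, which are measures, and then (1.1) has no solution. Chizat [9] obtained rates for the objective values in this situation. Such results yield only weak-* convergence of the iterates. One may still hope that an extended object is restored in a strong sense if the point sources lie elsewhere.

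In this paper we show that this hope is false. Suppose that the blur is Gaussian or band-limited, the data are exact, the object has regular support $E$, and there are finitely many point sources, at least one, all outside $E$. Then, along a subsequence, a part of the object of positive measure disintegrates into spurious spikes (Theorem 3.11). Our lower bound for the size of this part depends only on $E$ and on the positions of the sources. It does not depend on their brightness or on the width of the blur. For convex $E$, the guaranteed fraction tends to one as a source moves *away* from the object. If $d=1$, the whole object is lost. Anchoring and safeguarded inertia, in the form of Assumption 3.3, do not prevent this.

Section 4 treats Tikhonov regularization and FISTA, and shows that the point source can be replaced by a function in $L_p$ for any $p<2$. It also gives a modified anchor which does restore the object.

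Spiky "night sky" reconstructions are known for noisy data, where the minimizer itself is singular [2, 21]. Ringing around a source which lies on a smooth background is also familiar [19]. In our setting the data are exact, the unique solution may be constant on the object, and the source is separated from it. The cause is the super-resolution produced by positivity (compare [10]). The iterates must reproduce the source by an extremely narrow spike. Sharpening this spike requires a back-projected residual which is essentially an extremal polynomial for $E$. Such a polynomial is very large on part of $E$, whereas the back-projected residual is small wherever the iterate is positive.

**Remark 1.3.** The results are asymptotic and concern the continuous model. We make no claim about a fixed pixel grid, about sources inside the object, or about the motion blur and $l_1$ penalty used in the experiments of [1].

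## 2. Preliminaries

We write $\|\cdot\|$ for $L_2$ norms, $\|\cdot\|_G$ for the supremum norm on a set $G$, $|G|$ for Lebesgue measure, and $\|\mu\|_1$ for total variation. Measures are finite and live on $\overline\Omega$. The space of real polynomials of degree at most $k$ is $\mathcal P_k$. Positive constants $c,C$ may change from line to line.

**Lemma 2.1.** *Let $P\in\mathcal P_k$, $k\ge1$.*

(i) ([8]) *If $W$ is a convex body, $G\subset W$ and $\theta=|G|/|W|>0$, then $\|P\|_W\le R_d(\theta)^k\|P\|_G$. Here $R_d(\theta)\le4d/\theta$, and $R_d(\theta)\to1$ as $\theta\to1$.*

(ii) ([17]) *On a ball $W$ of radius $r$, $\|\nabla P\|_W\le k^2r^{-1}\|P\|_W$.*

We also use a standard consequence. For a fixed bounded set $G$ of positive measure, the quantities $\|P\|_\Omega$, $\|P\|_{L_2(G)}$ and the sum of the moduli of the coefficients of $P$ agree up to factors $C^k$.

The Siciak extremal function of a compact set $F\subset\overline\Omega$ (see [18]) is

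$$V_F(t)=\sup\{k^{-1}\log|P(t)|:\ k\ge1,\ P\in\mathcal P_k,\ \|P\|_F\le1\}.$$

It is nonnegative and lower semicontinuous, and

$$|P(t)|\le e^{kV_F(t)}\|P\|_F\qquad(P\in\mathcal P_k). \tag{2.1}$$

Let $|F|>0$ and $a\in\Omega\setminus F$. Testing with $(\operatorname{diam}\Omega)^2-|t-a|^2$ and with a linear polynomial gives

$$V_F(a)>0,\qquad e^{V_F(a)}\ge \operatorname{dist}(a,F)/\operatorname{diam}F. \tag{2.2}$$

We call a nonempty compact set $E\subset\Omega$ *regular* if it is a union of convex bodies, each containing a ball of a fixed radius $r_0>0$. Closures of Lipschitz domains are examples. By the Lebesgue density theorem, $|\partial E|=0$.

**Lemma 2.2.** *Let $E$ be regular.*

(i) *For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ with the following property. If $G\subset E$, $|E\setminus G|\le\delta(\varepsilon)$ and $\operatorname{dist}(t,E)\le\delta(\varepsilon)$, then $|P(t)|\le e^{\varepsilon k}\|P\|_G$ for all $k$ and all $P\in\mathcal P_k$.*

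(ii) *$V_E$ is finite and continuous on $\mathbb R^d$.*

(iii) *Let $F\subset\overline\Omega$ be compact, let $a\neq a'$ be points of $\Omega$, and let $V_F(a)>\gamma>0$. Then $V_{F\cup\overline B(a',r)}(a)>\gamma$ for small $r$.*

*Proof.* (i) The point $t$ lies in $W+\overline B(0,\delta)$ for one of the convex bodies $W$ forming $E$. This set has measure at most $(1+\delta/r_0)^d|W|$, while $|G\cap W|\ge|W|-\delta$. The ratio tends to one as $\delta\to0$, uniformly in $W$. Now apply Lemma 2.1(i).

(ii) Finiteness follows from Lemma 2.1(i). By (i), translating $P$ by at most $\delta(\varepsilon)$ increases $\|P\|_E$ by a factor at most $e^{\varepsilon k}$. Hence $|V_E(t)-V_E(t')|\le\varepsilon$ if $|t-t'|\le\delta(\varepsilon)$.

(iii) Choose $q\in\mathcal P_k$ with $\|q\|_F\le1$ and $|q(a)|>e^{\gamma k}$. For a large fixed $j$, the polynomial $q^j|t-a'|^2/(\operatorname{diam}\Omega)^2$ has modulus greater than $e^{\gamma(jk+2)}$ at $a$. Its modulus is at most one on $F$ and near $a'$. □

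The second part of the next lemma is a classical maximum principle argument; compare [5].

**Lemma 2.3.** *Let $E$ be regular, let $P_l\in\mathcal P_{k_l}$ with $\|P_l\|_E=1$, and put $u_l=k_l^{-1}\log|P_l|$.*

(i) *A subsequence of $\{u_l\}$ converges in $L_1(\Omega)$.*

(ii) *Suppose that $d=1$, $t_l\to a\in\Omega\setminus E$ and $\liminf u_l(t_l)\ge V_E(a)$. Then a subsequence converges to $V_E$ in $L_1(\Omega)$.*

*Proof.* (i) Let $W\supset\Omega$ be any closed cube. By Lemma 2.1(i), $u_l\le C$ on $W$ and $|\{u_l<-s\}\cap W|\le4de^{-s}|W|$. Thus $\{u_l\}$ is bounded in $L_1(W)$. For $\zeta,\eta\in\mathbb C$, the inequality $\log(1+x)\le\sqrt x$ gives

$$\big|\log|t+\eta-\zeta|-\log|t-\zeta|\big|\le|\eta|^{1/2}\big(|t+\eta-\zeta|^{-1/2}+|t-\zeta|^{-1/2}\big).$$

Factoring $P_l$ on lines parallel to the coordinate vector $\mathbf e_i$, we obtain

$$\int_W|u_l(t+\eta\mathbf e_i)-u_l(t)|\,dt\le C|\eta|^{1/2}. \tag{2.3}$$

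The Kolmogorov–Riesz theorem proves (i).

(ii) Here $E$ is a finite union of intervals, and $V_E$ is the restriction of the Green function $g$ of $\mathbb C\setminus E$ with pole at infinity. The function $g$ is continuous on $\mathbb C$ and harmonic off $E$, and $u_l\le g$ on $\mathbb C$ (see [18, 22]).

By the compactness theorem for subharmonic functions [14, Theorem 4.1.9], a subsequence converges in $L_{1,\mathrm{loc}}(\mathbb C)$ to a subharmonic $U\le g$, and $U(a)\ge\limsup u_l(t_l)\ge g(a)$. The maximum principle gives $U=g$ on the connected set $\mathbb C\setminus E$. Averaging (2.3) over $\eta\in i[0,\varepsilon]$ yields

$$\limsup_l\int_\Omega|u_l-g|\le C\varepsilon^{1/2}+|\Omega|\sup_{t\in\Omega,\ 0\le s\le\varepsilon}|g(t+is)-g(t)|.$$

Let $\varepsilon\to0$. □

**Lemma 2.4.** (see [4, 26]) *Let $F:H\to\mathbb R$ be convex with $1$-Lipschitz gradient, and let $w'=(w-\nabla F(w))_+$. Then, for $\xi\in H_+$,*

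$$F(w')+\tfrac12\|w'-\xi\|^2\le F(w)+\langle\nabla F(w),\xi-w\rangle+\tfrac12\|w-\xi\|^2\le F(\xi)+\tfrac12\|w-\xi\|^2 .$$

Indeed, the middle expression is a $1$-strongly convex majorant of $F$ whose minimizer over $H_+$ is $w'$.

## 3. Main result

We work under the following assumptions.

**Assumption 3.1.** *The real kernel $\psi\in L_2(\mathbb R^d)$ is of one of two types.*

- *It is a Gaussian $c\exp(-|t|^2/s^2)$. Then we put $\sigma=1/2$.*
- *It is band-limited: $\widehat\psi$ has compact support, and $|\widehat\psi|\ge c$ on a ball about the origin. Then we put $\sigma=1$.*

The second type includes the Airy pattern and the ideal low-pass filter.

**Assumption 3.2.** *The data are $b=Kz$, where*

$$z=\rho+\sum_{i=1}^{I}m_i\delta_{a_i},\qquad I\ge1,\quad m_i>0.$$

*The function $\rho\in H$ is positive a.e. on a regular set $E$ and zero elsewhere. The $a_i$ are distinct points of $\Omega\setminus E$.*

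We put $v=\max_iV_E(a_i)>0$ and $\delta_*=\delta(dv/16)$, with $\delta(\cdot)$ as in Lemma 2.2.

**Assumption 3.3.** *The step satisfies $0<\lambda\le\|K\|^{-2}$. The numbers $\tau_n\in[0,1)$ and vectors $h_n\in H$ are such that the sequence*

$$\Theta_0=0,\qquad\Theta_{n+1}=(1-\tau_n)\Theta_n+1$$

*satisfies*

(AS1) $\Theta_n\to\infty$ *and* $\max_{j\le n}\Theta_j\le C\Theta_n$;

(AS2) $\tau_n+\|h_n\|\le C/\Theta_{n+1}$.

**Algorithm 3.4.** *Inertial Halpern-type forward-backward algorithm.*

**Step 0.** *Choose $x_0\in H$ and set $n=0$.*

**Step 1.** *Choose $\tau_n$ and $h_n$, for example $h_n=\tau_nu+\alpha_n(x_n-x_{n-1})$.*

**Step 2.** *With $T$ as in (1.3), compute*

$$w_n=(1-\tau_n)x_n+h_n,\qquad x_{n+1}=Tw_n .$$

**Step 3.** *Replace $n$ by $n+1$ and return to Step 1.*

**Remark 3.5.** Conditions (AS1) and (AS2) hold whenever $\tau_n$ is nonincreasing, $\tau_n\to0$ and $\|h_n\|=O(\tau_n+1/n)$. Indeed, $\Theta_n$ then increases to infinity and $\Theta_{n+1}\le\min\{n+1,1/\tau_n\}$. The choice $\tau_n=0$, $h_n=0$ is the projected Landweber method.

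Consider also (1.2) with $S=I$, $\sigma_n=0$, $\tau_n\downarrow0$, $\epsilon_n=O(\tau_n+1/n)$ and $\gamma_n,s_n=O(n^{-2})$. Its iterates are $O(n)$ in norm, since $T$ is nonexpansive. Hence $Tw_1,Tz_1,Tw_2,Tz_2,\dots$ is an instance of Algorithm 3.4, with every second anchor weight equal to zero, and it satisfies (AS1) and (AS2).

Assumption 3.1 is in force from now on. Replacing $\psi$ by $\sqrt\lambda\,\psi$, we take $\lambda=1$ and $\|K\|\le1$. For large $\Theta$ define

$$\kappa=\frac{\log\Theta}{2\sigma\log\log\Theta},\qquad D(\Theta)=\min_{x\in H_+}\big\{\tfrac12\|x\|^2+\Theta f(x)\big\},$$

and let $\xi_\Theta$ be the minimizer. Note that $\log\Theta=e^{o(\kappa)}$, and that

$$k/\kappa\to\theta>0\quad\Longrightarrow\quad k^{\sigma k}=\Theta^{\theta/2+o(1)},\quad C^k=\Theta^{o(1)}. \tag{3.1}$$

The first lemma says that data of accuracy $\Theta^{-1/2}$ determine the moments up to degree about $\kappa$.

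**Lemma 3.6.** *There are a smooth function $\omega>0$ on $\overline\Omega$ and a constant $C_0\ge1$ such that the following hold for all $k\ge1$.*

(i) *For each $y\in L_2(\mathbb R^d)$ there is $P\in\mathcal P_k$ with $\|K^*y-\omega P\|_\Omega\le C_0^kk^{-\sigma k}\|y\|$.*

(ii) *For each signed measure $\mu$ and each $P\in\mathcal P_k$,*

$$\Big|\int\omega P\,d\mu\Big|\le C_0^k\|P\|_\Omega\big(k^{\sigma k}\|K\mu\|+k^{-\sigma k}\|\mu\|_1\big).$$

(iii) *If $x_l\in H_+$ and $Kx_l\to Kz$ for a measure $z\ge0$, then $x_l\to z$ weak-\* as measures.*

*Proof.* In the Gaussian case we may dilate the coordinates so that $s=1$. Put $\omega=e^{-|t|^2/2}$. The kernel of $K^*K$ is $c\,\omega(t)\omega(t')e^{t\cdot t'}$, so

$$\|K\mu\|^2=c\sum_\alpha\frac1{\alpha!}\Big(\int\omega t^\alpha d\mu\Big)^2 .$$

This gives (ii). By duality it also gives $K^*y=\omega\sum c_\alpha t^\alpha/\sqrt{\alpha!}$ with $\sum c_\alpha^2\le C\|y\|^2$. Then (i) follows from the Cauchy–Schwarz inequality and $\sum_{j>k}|t|^{2j}/j!\le C^kk^{-k}$.

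In the band-limited case put $\omega=1$. Since $|\partial^\alpha K^*y|\le C^{|\alpha|+1}\|y\|$, Taylor's formula gives (i). Let $Q$ be the Taylor polynomial of $\widehat\mu$ of degree $2k$ at the origin. On the ball $W$ where $|\widehat\psi|\ge c$, we have

$$\|Q\|_{L_2(W)}\le C\|K\mu\|+C^kk^{-2k}\|\mu\|_1 .$$

The coefficients of $Q$ have moduli $|\int t^\alpha d\mu|/\alpha!$, and they are at most $C^k\|Q\|_{L_2(W)}$. As $\alpha!\le k^k$ for $|\alpha|\le k$, we get (ii).

For (iii), apply (ii) to $\mu=x_l-z$ and $P=1$, with $k$ so large that $C_0^kk^{-\sigma k}\le\frac12\min\omega$. This bounds the masses of the $x_l$. Every weak-* cluster point $z'$ satisfies $K(z'-z)=0$. Letting $k\to\infty$ in (ii), with $P$ fixed, shows that all moments of $\omega(z'-z)$ vanish. Hence $z'=z$. □

**Lemma 3.7.** (i) *Under Assumption 3.2, $D(\Theta)=\Theta^{o(1)}$.*

(ii) *Let $z_0\ge0$ be a measure supported in a compact set $F$. Let $a\in\Omega$, $0<\gamma<V_F(a)$, $s>0$ and $r=e^{-s\kappa}$. Let $b=K(z_0+\chi)$, where $\chi\ge0$ may depend on $\Theta$, is carried by $B(a,r)$, and has mass $m$ with $m\le C$ and $mr^2\ge ce^{-\gamma\kappa}$. If $D(\Theta)\le\Theta^{o(1)}$, then $D(\Theta)\ge cm^2r^{-d}$ for large $\Theta$.*

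(iii) *Under Assumption 3.2, $D(\Theta)\ge e^{(dv/2-o(1))\kappa}$.*

*Proof.* (i) We prove the upper bound; the lower bound is contained in (iii). Let $k=\lceil2\kappa\rceil$. Fix $\varepsilon>0$ such that $G=\{\rho\ge\varepsilon\}$ has positive measure. Obtain $z_r\in H_+$ from $z$ by spreading each point mass uniformly over $B(a_i,r)$. For $P\in\mathcal P_k$,

$$\Big|\int\omega P\,d(z-z_r)\Big|\le C^kr\|P\|_{L_2(G)}.$$

Hence this functional equals $\int_G\omega PQ$ for some $Q\in\mathcal P_k$ with $\|Q\|_\Omega\le C_1^kr$, where $C_1>1$. Take $r=\varepsilon C_1^{-k}$ and $x=z_r+Q\mathbf 1_G$. Then $x\ge0$, $\|x\|\le C^k$, $\|x-z\|_1\le C$, and $x-z$ annihilates $\omega\mathcal P_k$. By Lemma 3.6(i) and (3.1), $\|Kx-b\|\le\Theta^{-1+o(1)}$. Thus $D(\Theta)\le C^k=\Theta^{o(1)}$.

(ii) Choose $q\in\mathcal P_{k_0}$ with $\|q\|_F\le1$ and $|q(a)|=e^{\gamma'k_0}$, where $\gamma'>\gamma$. Fix $\theta\in(\gamma/\gamma',1)$ and put

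$$j=\lfloor\theta\kappa/(2k_0)\rfloor,\qquad P=q^{2j}\,(2r^2-|t-a|^2),\qquad L=q(a)^{2j}\ge ce^{\theta\gamma'\kappa}.$$

Then $mr^2L\to\infty$. Since $jr\to0$, we have $q^{2j}/L\to1$ uniformly on $B(a,2r)$. Therefore

$$\int\omega P\,d(z_0+\chi)\ge cmr^2L-C,\qquad\|P_+\|\le CLr^{2+d/2}.$$

Now $\|\xi_\Theta\|\le\Theta^{o(1)}$ and $\|K\xi_\Theta-b\|\le\Theta^{-1/2+o(1)}$. As $0<\theta<1$, Lemma 3.6(ii) and (3.1) give $\int\omega P\,d(\xi_\Theta-z_0-\chi)\to0$. Since $\xi_\Theta\ge0$, it follows that $mr^2L\le CLr^{2+d/2}\|\xi_\Theta\|$ for large $\Theta$. This proves (ii).

(iii) Say $V_E(a_1)=v$, and let $0<\gamma<v$. By Lemma 2.2(iii), we may apply (ii) with $F=E\cup\{a_2,\dots,a_I\}$, $\chi=m_1\delta_{a_1}$ and $s=\gamma/2$. Let $\gamma\to v$. □

Let $y\in L_2(\mathbb R^d)$, $Y=K^*y$, and let $\Lambda\subset\Omega$ be measurable. We call $(y,\Lambda)$ a *$\Theta$-certificate* if

$$\|y\|\le\sqrt\Theta,\qquad\|Y_+\|\le1,\qquad\|Y\|_{L_2(\Lambda)}\le1, \tag{3.2}$$

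and

$$\langle y,b\rangle\ge\sqrt{D(\Theta)}\,/\log^2\Theta. \tag{3.3}$$

The algorithm produces certificates.

**Lemma 3.8.** *Let Assumption 3.3 hold, let $b$ be arbitrary, and put $\Theta=\max_{n\le N}\Theta_n$. The following statements hold for large $N$, uniformly for $b$ in bounded sets.*

(i) $f(x_N)\le C\big(D(\Theta)+\log^3\Theta\big)\Theta^{-1}\log\Theta$.

(ii) *If $j_0$ is fixed and $D(\Theta)\ge\log^3\Theta$, then there is a $\Theta$-certificate with $\Lambda=\{x_{j+1}>0\}$ for some $j_0\le j<N$.*

*Proof.* Put

$$D=D(\Theta)+\log^3\Theta,\quad R=\max_{n\le N}\|x_n\|,\quad g_j=b-Kw_j,\quad r_j=\|x_{j+1}-w_j\|,\quad f_j=f(x_j).$$

For a real sequence $(c_j)$, define weighted sums by $\Sigma_0[c_j]=0$ and $\Sigma_{n+1}[c_j]=(1-\tau_n)\Sigma_n[c_j]+c_n$. All the weights lie in $(0,1]$, and

$$\Sigma_n[1]=\Theta_n,\qquad\Sigma_n[\tau_j]\le1,\qquad\Sigma_n[1/\Theta_{j+1}]\le2\log(1+\Theta_n). \tag{3.4}$$

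The last bound follows by induction from $\Theta_{n+1}\ge(1+\Theta_n)^{1-\tau_n}$ and $\log(1+1/\Theta_{n+1})\ge1/(2\Theta_{n+1})$.

For $\xi\in H_+$, Lemma 2.4 gives

$$f_{j+1}+\tfrac12\|x_{j+1}-\xi\|^2\le\tfrac12\|w_j-\xi\|^2+\langle g_j,b-K\xi\rangle-\tfrac12\|g_j\|^2 . \tag{3.5}$$

By convexity,

$$\|w_j-\xi\|^2\le(1-\tau_j)\|x_j-\xi\|^2+\tau_j\|\xi\|^2+2\|h_j\|\|w_j-\xi\|.$$

Using (AS2) and (3.4), we obtain for $n\le N$

$$
\begin{aligned}
\tfrac12\|x_n-\xi\|^2+\Sigma_n\big[f_{j+1}+\tfrac12\|g_j\|^2\big]\le{}&\Sigma_n\big[\langle g_j,b-K\xi\rangle\big]+C\|\xi\|^2\\
&+C(1+R+\|\xi\|)\log\Theta .
\end{aligned}\tag{3.6}
$$

Take $\xi=\xi_\Theta$ and use $\langle g_j,b-K\xi\rangle\le\frac14\|g_j\|^2+2f(\xi)$. This gives $R^2\le CD+CR\log\Theta$, and hence

$$R^2\le CD,\qquad\Sigma_n\big[f_{j+1}+\|g_j\|^2\big]\le CD. \tag{3.7}$$

Next, for $j\ge1$, Lemma 2.4 with $\xi=x_j$ yields

$$f_{j+1}+\tfrac14r_j^2\le f_j+\|w_j-x_j\|^2\le f_j+CD/\Theta_{j+1}^2 .$$

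Multiply by $\Theta_{j+1}-1=(1-\tau_j)\Theta_j$ and add $f_{j+1}$. The result, which is trivial for $j=0$, is

$$\Theta_{j+1}f_{j+1}+\tfrac14(\Theta_{j+1}-1)r_j^2\le(1-\tau_j)\Theta_jf_j+f_{j+1}+CD/\Theta_{j+1}.$$

Consequently,

$$\Theta_nf_n+\tfrac14\Sigma_n\big[(\Theta_{j+1}-1)r_j^2\big]\le CD\log\Theta. \tag{3.8}$$

Together with (AS1), this proves (i).

For (ii), enlarge $j_0$ so that $\Theta_{j+1}\ge2$ for $j\ge j_0$. Let $\Sigma_n'$ be the part of $\Sigma_n$ with $j\ge j_0$, and put $\ell_j=r_j+\Theta^{-1/2}\|g_j\|$. The Cauchy–Schwarz inequality, (3.4), (3.7) and (3.8) give

$$\Sigma'_n[\ell_j]\le C\sqrt D\log\Theta\qquad(n\le N). \tag{3.9}$$

On the other hand, (3.6) with $\xi=0$ gives

$$\Sigma_n'\big[\langle g_j,b\rangle\big]\ge\tfrac12\|x_n\|^2+\Sigma_n[f_{j+1}]-o(D).$$

If $R^2\ge D(\Theta)$, choose $n$ with $\|x_n\|=R$. Otherwise, the definition of $D(\Theta)$ gives $f_{j+1}\ge D(\Theta)/(2\Theta)$ for all $j<N$, and we choose $n=N$. In both cases $\Sigma_n'[\langle g_j,b\rangle]\ge cD$. By (3.9), some $j\in[j_0,N)$ satisfies

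$$\langle g_j,b\rangle>\ell_j\sqrt D/\log^2\Theta .$$

In particular $\ell_j>0$. Put $y=g_j/\ell_j$. Since $K^*g_j\le x_{j+1}-w_j$, with equality on $\{x_{j+1}>0\}$, conditions (3.2) and (3.3) hold. □

The next lemma is the main step.

**Lemma 3.9.** *Let $E$ be regular. Let $\Theta\to\infty$ along a sequence, and let the pairs $(y,\Lambda)$ satisfy (3.2). Suppose that*

$$Y(a_\Theta)\ge e^{(\theta-o(1))\kappa},\qquad a_\Theta\to a\in\Omega\setminus E,\qquad0<\beta\le(1+4/d)\theta-V_E(a).$$

*Then, along a subsequence, $|\Lambda\cap Z|\to0$ for a fixed measurable set $Z\subset\Omega$ with the following properties.*

(i) $|Z\cap E|\ge\delta(\beta/4)$.

(ii) *If $E$ is convex, then $|E\setminus Z|\le4de^{-\beta}|E|$.*

(iii) *Suppose that $d=1$, $4\theta\ge V_E(a)$, and $\int_E\rho|Y|\le CY(a_\Theta)$ for a fixed $\rho\in H$ which is positive a.e. on $E$. Then we may take $Z=\Omega$.*

*Proof.* Let $k$ be the least positive integer with $C_0^kk^{-\sigma k}\sqrt\Theta\le1$. By (3.1), $k/\kappa\to1$. Lemma 3.6(i) gives $P\in\mathcal P_k$ with $\|Y-\omega P\|_\Omega\le1$. Thus

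$$\|P_+\|+\|P\|_{L_2(\Lambda)}\le C,\qquad M:=P(a_\Theta)\ge e^{(\theta-o(1))k}. \tag{3.10}$$

A high peak with a bounded positive part must be very sharp. To quantify this, let $W=\overline B(a_\Theta,1/k)$, let $M_2=\|\nabla^2P\|_W$, and put $r=\min\{1/k,\sqrt{M/M_2}\}$. On the half of $B(a_\Theta,r)$ where $\nabla P(a_\Theta)\cdot(t-a_\Theta)\ge0$, Taylor's formula gives $P\ge M/2$. Hence $M^2r^d\le C$. Since $M$ is exponentially large, eventually $r<1/k$, and so

$$M_2=M/r^2\ge cM^{1+4/d}.$$

Applying Lemma 2.1(ii) twice, we find $t_\Theta\in W$ with

$$|P(t_\Theta)|\ge ck^{-6}M^{1+4/d}. \tag{3.11}$$

By (2.1) and the continuity of $V_E$,

$$\|P\|_E\ge e^{-kV_E(t_\Theta)}|P(t_\Theta)|\ge e^{(\beta-o(1))k}. \tag{3.12}$$

Put $u_\Theta=k^{-1}\log(|P|/\|P\|_E)$. By Lemma 2.3(i), we may assume that $u_\Theta\to u$ a.e. in $\Omega$. Define $Z=\{u>-\beta\}$. By (3.12), $|P|\to\infty$ a.e. on $Z$. For every $L>0$, (3.10) gives

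$$|\Lambda\cap Z|\le|Z\cap\{|P|\le L\}|+C/L^2 .$$

Therefore $|\Lambda\cap Z|\to0$.

(i) We have $|E\cap\{u_\Theta\ge-\beta/2\}|>\delta(\beta/4)$. Otherwise Lemma 2.2(i) would give $\|P\|_E\le e^{\beta k/4-\beta k/2}\|P\|_E$. Passing to the limit gives $|E\cap\{u\ge-\beta/2\}|\ge\delta(\beta/4)$.

(ii) For $\beta'<\beta$, Lemma 2.1(i) gives $|E\cap\{u_\Theta<-\beta'\}|\le4de^{-\beta'}|E|$. Use Fatou's lemma and let $\beta'\to\beta$.

(iii) Now $\int_E\rho|P|\le CM$. For $\eta,L>0$,

$$|E\cap\{|P|>LM\}|\le|E\cap\{\rho<\eta\}|+C/(L\eta).$$

The right side can be made smaller than any prescribed $\delta(\varepsilon)$. Hence Lemma 2.2(i) gives $\|P\|_E\le Me^{o(k)}$. By (3.11), $\liminf u_\Theta(t_\Theta)\ge4\theta\ge V_E(a)$. Lemma 2.3(ii) shows that $u=V_E\ge0$ a.e., so $Z$ has full measure in $\Omega$. □

**Lemma 3.10.** *Let Assumption 3.2 hold. Every sequence of $\Theta$-certificates with $\Theta\to\infty$ has a subsequence along which $|\Lambda\cap Z|\to0$, where $|Z\cap E|\ge\delta_*$. If $E$ is convex, then $|E\setminus Z|\le4de^{-dv/4}|E|$. If $d=1$, we may take $Z=\Omega$.*

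*Proof.* Pass to a subsequence along which $\max_iY(a_i)$ is attained at a fixed source $a$. Since $\langle y,b\rangle=\int Y\,dz$ and $\|Y_+\|\le1$,

$$\langle y,b\rangle+\int_E\rho|Y|\le2\|\rho\|+Y(a)\sum_im_i .$$

By (3.3) and Lemma 3.7(iii), we get $Y(a)\ge e^{(dv/4-o(1))\kappa}$ and $\int_E\rho|Y|\le CY(a)$. Apply Lemma 3.9 with $\theta=\beta=dv/4$. □

**Theorem 3.11.** *Let Assumptions 3.1–3.3 hold, and let $\{x_n\}$ be generated by Algorithm 3.4. Then $x_n\to z$ weak-\*. Nevertheless, there are a subsequence $\{x_{n_l}\}$ and a measurable set $Z\subset E$ with $|Z|\ge\delta_*$ such that the following hold.*

(i) $|\{t\in Z:\ x_{n_l}(t)>0\}|\to0$.

(ii) *There are sets $G_l\subset E$ with*

$$|G_l|\to0\qquad\text{and}\qquad\liminf_l\int_{G_l}x_{n_l}\ge\int_Z\rho>0 .$$

(iii) *If $E$ is convex, then*

$$\frac{|E\setminus Z|}{|E|}\le4d\left(\frac{\operatorname{diam}E}{\max_i\operatorname{dist}(a_i,E)}\right)^{d/4}.$$

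(iv) *If $d=1$, then $Z=E$, and in fact $|\{t\in\Omega:\ x_{n_l}(t)>0\}|\to0$.*

*In particular, $\{x_n\}$ does not converge to $\rho$ in measure on $E$, and it is unbounded in $L_q(E)$ for every $q>1$.*

*Proof.* Lemmas 3.7(i) and 3.8(i) give $f(x_n)\to0$. Weak-* convergence follows from Lemma 3.6(iii).

By Lemma 3.7(iii), $D(\Theta)\ge\log^3\Theta$ for large $\Theta$. Lemma 3.8(ii) therefore supplies certificates with $\Theta\to\infty$, $\Lambda=\{x_{n_l}>0\}$ and $n_l\to\infty$. Apply Lemma 3.10 and intersect its set $Z$ with $E$. Together with (2.2), this gives (i), (iii) and (iv).

For (ii), fix $\varepsilon>0$. Choose an open set $U$ with $Z\cap\operatorname{int}E\subset U\subset E$ and $|U\setminus Z|<\varepsilon$. By (i), the set $U\cap\{x_{n_l}>0\}$ eventually has measure less than $2\varepsilon$. The integral of $x_{n_l}$ over it equals $\int_Ux_{n_l}$. By weak-* convergence,

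$$\liminf_l\int_Ux_{n_l}\ge z(U)\ge\int_Z\rho .$$

A diagonal choice as $\varepsilon\to0$ completes the proof. □

## 4. Applications and Illustrations

### 4.1. Application to Tikhonov regularization and slowly vanishing anchors.

For these methods the failure holds along the whole family of approximations.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold.*

(i) *The nonnegative Tikhonov solutions satisfy $\liminf_{\Theta\to\infty}|E\cap\{\xi_\Theta=0\}|\ge\delta_*$. If $d=1$, then $|\{\xi_\Theta>0\}|\to0$.*

(ii) *In Algorithm 3.4, let $0<\lambda\le\|K\|^{-2}$, $\tau_n=(n+2)^{-\alpha}$ with $0<\alpha<1$, and $\|h_n\|=o(\tau_n)$. Then $\liminf_n|E\cap\{x_n\le\varepsilon\}|\ge\delta_*$ for every $\varepsilon>0$. If $d=1$, then $x_n\to0$ in measure on $\Omega$.*

Part (ii) covers the anchor $u=0$ with the usual inertial safeguard $\epsilon_n=o(\tau_n)$.

*Proof.* (i) Put $y=\Theta(b-K\xi_\Theta)$. The optimality condition is $\xi_\Theta=(K^*y)_+$. It gives

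$$\langle y,b\rangle=\|\xi_\Theta\|^2+\|y\|^2/\Theta=2D(\Theta).$$

Thus $\big(y/\sqrt{2D(\Theta)},\{\xi_\Theta>0\}\big)$ is a certificate for every large $\Theta$. Apply Lemma 3.10 to an arbitrary sequence $\Theta\to\infty$.

(ii) Let $\bar w_n=\xi_{1/\tau_n-1}$. The optimality condition gives $\bar w_n=(1-\tau_n)T\bar w_n$. By nonexpansiveness and Lemma 3.7(i),

$$\|\bar w_{n+1}-\bar w_n\|\le\frac{\tau_n-\tau_{n+1}}{\tau_{n+1}}\|T\bar w_n\|\le n^{-1+o(1)}=o(\tau_n).$$

Therefore

$$\|w_{n+1}-\bar w_{n+1}\|\le(1-\tau_{n+1})\|w_n-\bar w_n\|+o(\tau_{n+1}).$$

Since $\sum\tau_n=\infty$, we get $\|x_{n+1}-T\bar w_n\|\le\|w_n-\bar w_n\|\to0$. The functions $T\bar w_n$ and $\bar w_n$ have the same zero set, so (i) applies. □

### 4.2. Application to FISTA.

The inertia of FISTA [4] is not safeguarded. Let $x_{-1}=x_0\in H_+$, $\vartheta_0=0$ and $\vartheta_{n+1}=\big(1+\sqrt{1+4\vartheta_n^2}\big)/2$. The iteration is

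$$w_n=x_n+\frac{\vartheta_n-1}{\vartheta_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=Tw_n. \tag{4.1}$$

For it we prove a weaker conclusion, namely that almost everywhere convergence fails.

**Theorem 4.2.** *Let Assumptions 3.1 and 3.2 hold, let $0<\lambda\le\|K\|^{-2}$, and let $\{x_n\}$ be given by (4.1). The set of $t\in E$ at which $x_n(t)=0$ for infinitely many $n$ has measure at least $\delta_*$. If $d=1$, it has full measure in $E$.*

*Proof.* Put

$$p_n=x_{n-1}+\vartheta_n(x_n-x_{n-1}),\qquad g_j=b-Kw_j,\qquad y_n=\sum_{j<n}\vartheta_{j+1}g_j .$$

We have $\vartheta_n^2=\sum_{j<n}\vartheta_{j+1}$ and $p_{j+1}=p_j+\vartheta_{j+1}(x_{j+1}-w_j)$. As in [26], apply Lemma 2.4 at the point $x_j+(\xi-x_j)/\vartheta_{j+1}$, multiply by $\vartheta_{j+1}^2$ and sum. For $\xi\in H_+$ this gives

$$\vartheta_n^2f(x_n)+\tfrac12\|p_n-\xi\|^2+\tfrac12\sum_{j<n}\vartheta_{j+1}\|g_j\|^2\le\tfrac12\|x_0-\xi\|^2+\langle y_n,b-K\xi\rangle. \tag{4.2}$$

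Let $N$ be large, $\Theta=\vartheta_N^2$ and $D=D(\Theta)$. Taking $\xi=\xi_\Theta$, we obtain, as in (3.7),

$$\|p_n\|^2\le CD,\qquad\|y_n\|^2\le C\Theta D\qquad(n\le N).$$

The point $x_N$ is a convex combination of $p_1,\dots,p_N$. Hence either $\|p_n\|^2\ge D$ for some $n\le N$, or $\Theta f(x_N)\ge D/2$. By (4.2) with $\xi=0$, some $n\le N$ satisfies $\langle y_n,b\rangle\ge D/3$.

Fix $n_0$ and put $\Lambda=\{t:\ x_j(t)>0\text{ for all }j>n_0\}$. In the identity

$$p_n=x_0+K^*y_n+\sum_{j<n}\vartheta_{j+1}(w_j+K^*g_j)_- ,$$

the terms of the sum are nonnegative, and those with $j\ge n_0$ vanish on $\Lambda$. Thus $\big(y_n/(C\sqrt D),\Lambda\big)$ is a $\Theta$-certificate for large $N$. Lemma 3.10 gives $|E\setminus\Lambda|\ge\delta_*$, and $|\Lambda|=0$ if $d=1$. Let $n_0\to\infty$. □

### 4.3. Application to integrable images.

Disintegration does not require a singular measure.

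**Theorem 4.3.** *Let Assumptions 3.1 and 3.3 hold with $h_n=\tau_nu$ for a fixed $u\in H$. Let $\rho$ and $E$ be as in Assumption 3.2. Apply Algorithm 3.4 to $b=K(\rho+\nu)$.*

(i) *If $\nu\in H_+$, then $x_n$ converges weakly in $L_2(\Omega)$ to $\rho+\nu$.*

(ii) *Let $1\le p<2$, and let $U\subset\Omega\setminus E$ be nonempty and open. There is a nonnegative $\nu\in L_p(\Omega)$, vanishing outside $U$, such that on $E$ the sequence $\{x_n\}$ neither converges to $\rho$ in measure nor is uniformly integrable. In particular, it has no weak limit in $L_1(\Omega)$.*

*Proof.* (i) The point $z=\rho+\nu$ is fixed by $T$, so $\|x_n-z\|\le\max\{\|x_0-z\|,\|u-z\|\}$. Also $D(\Theta)\le\frac12\|z\|^2$. Lemmas 3.8(i) and 3.6(iii) identify the weak limit.

(ii) Since $d-d/p<d/2$ and $V_E$ is positive and continuous off $E$, we can shrink $U$ and choose $s,\gamma>0$ so that

$$(2+d-d/p)s<\gamma<V_E<(2+d/2)s\qquad\text{on }\overline U. \tag{4.3}$$

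Put

$$\beta=(2+d/2)s-\max_{\overline U}V_E,\qquad\delta=\delta(\beta/4),\qquad\eta=\inf\Big\{\int_Z\rho:\ Z\subset E,\ |Z|\ge\delta\Big\}>0 .$$

Let $O_l$ be the set of $\nu\in L_p(\Omega)$ for which there are $n\ge l$ and $G\subset E$ with

$$|E\cap\{x_n<1/l\}|>\delta/2,\qquad|G|<1/l,\qquad\int_Gx_n>\eta/2 .$$

Each $x_n\in H$ depends continuously on $\nu\in L_p$, so $O_l$ is open.

Call $\nu$ *admissible* if it is nonnegative, bounded, and supported in a compact set $J\subset U$ such that $V_{E\cup J}>\gamma$ somewhere in $U$. The zero function is admissible. We claim that every admissible $\nu$ is an $L_p$-limit of admissible elements of $O_l$, for each $l$. Granting this, we can choose nested closed balls, the $l$-th contained in $O_l$, with admissible centres and radii tending to zero. Their common point proves (ii).

To prove the claim, take distinct points $a,a'$ in the open set $U\cap\{V_{E\cup J}>\gamma\}$. Let $\Theta\to\infty$ as in Lemma 3.8, and put

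$$r=e^{-s\kappa},\qquad m=e^{(2s-\gamma)\kappa},\qquad\chi=m\mathbf 1_{B(a,r)}/|B(a,r)| .$$

By (4.3), both $m$ and $\|\chi\|_{L_p}$ decay exponentially in $\kappa$. By Lemma 2.2(iii), applied at the point $a'$, the function $\nu+\chi$ is eventually admissible.

Consider the data $b=K(\rho+\nu+\chi)$. We have $D(\Theta)\le\frac12\|\rho+\nu+\chi\|^2=\Theta^{o(1)}$. Hence Lemma 3.7(ii) gives $D(\Theta)\ge cm^2r^{-d}$, which grows exponentially in $\kappa$ by (4.3). Lemma 3.8(ii) supplies certificates with $\Lambda=\{x_n>0\}$, $n\le N$ and $n\to\infty$. Since

$$\langle y,b\rangle\le\|\rho+\nu\|+m\max_{\overline B(a,r)}Y,$$

Lemma 3.9 applies with $\theta=ds/2$ and the above $\beta$. Along a subsequence, $|Z\cap\{x_n>0\}|\to0$ for some $Z\subset E$ with $|Z|\ge\delta$.

Finally, for $\Theta'\le\Theta$ we have $D(\Theta')\le\frac12\|\rho+\nu\|^2+C\Theta'm^2$. As $m^2\log\Theta\to0$, Lemma 3.8(i) gives $f(x_n)\to0$ for the selected iterates. By Lemma 3.6(iii), they converge weak-* to $\rho+\nu$. The proof of Theorem 3.11(ii) now shows that $\nu+\chi\in O_l$ for all large $\Theta$ in the subsequence. This proves the claim. □

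### 4.4. Restoration with a bounded anchor.

The exact data determine the object, so the failure lies with the methods. With $u=0$, Halpern's anchor exerts the force $-\tau_nx$. We replace it by a force which is bounded at each point. The idea combines diagonal regularization (see [23]) with the principle that strict convexity improves weak convergence [6, 27]. In this subsection $\lambda$ is not normalized.

**Algorithm 4.4.** *Forward-backward algorithm with a bounded anchor.*

**Step 0.** *Choose $x_0\in H$, $0<\lambda\le(1+\|K\|^2)^{-1}$ and $0<\alpha<2/(d+2)$. Set $n=0$.*

**Step 1.** *With $\tau_n=(n+1)^{-\alpha}$, compute*

$$x_{n+1}=\Big(x_n+\lambda K^*(b-Kx_n)-\lambda\tau_n\frac{x_n}{\sqrt{1+x_n^2}}\Big)_+ .$$

**Step 2.** *Replace $n$ by $n+1$ and return to Step 1.*

**Theorem 4.5.** *Let Assumption 3.1 hold and let $b=Kz$, where $z$ is any finite nonnegative measure on $\overline\Omega$. Write its Lebesgue decomposition as $z=\rho+z_s$. Then the sequence generated by Algorithm 4.4 converges to $z$ weak-\* and to $\rho$ in measure. It converges to $\rho$ in $L_1(F)$ for every closed set $F\subset\overline\Omega$ with $z_s(F)=0$.*

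*Proof.* The function $\phi(r)=\sqrt{1+r^2}-r$ is strictly convex and decreases to zero on $[0,\infty)$. Put

$$\Phi(x)=\int_\Omega\sqrt{1+x^2},\qquad\Phi_*=z(\overline\Omega)+\int_\Omega\phi(\rho).$$

We first claim that for $R>0$ and $0<\varepsilon<1$ there is $c>0$ with the following property. Whenever $\xi_l\in H_+$ and $f(\xi_l)\to0$,

$$\liminf_l\Big(\Phi(\xi_l)-c\,\big|\{\rho\le R,\ |\xi_l-\rho|\ge\varepsilon\}\big|\Big)\ge\Phi_* . \tag{4.4}$$

By Lemma 3.6(iii), $\xi_l\to z$ weak-*, and in particular the masses converge. Fix $M\ge R+1$ and put $\xi_l'=\min\{\xi_l,M\}$. Strict convexity gives, with $c$ independent of $M$,

$$\phi(\xi_l)+\phi(M)\ge\phi(\xi_l')\ge\phi(\rho)+\phi'(\rho)(\xi'_l-\rho)+c\mathbf 1_{\{\rho\le R,\ |\xi_l-\rho|\ge\varepsilon\}}.$$

Every weak $L_2$ cluster point of $\{\xi_l'\}$ is at most $z$ as a measure, and hence at most $\rho$. Since $-1\le\phi'\le0$, we get $\liminf\int\phi'(\rho)(\xi_l'-\rho)\ge0$. Integrating and letting $M\to\infty$ proves (4.4).

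Next, for $0<\eta<1$, let $z_\eta$ be the image of $z\otimes|\Omega|^{-1}dt'$ under $(t,t')\mapsto(1-\eta)t+\eta t'$. Then $z_\eta\in H_+$ has the same mass as $z$, and $\|z_\eta\|^2\le C\eta^{-d}$. Since $\nabla\psi\in L_2$, also $f(z_\eta)\le C\eta^2$. Moreover, $z_\eta\ge\rho_\eta$ and $\rho_\eta\to\rho$ in $L_1$, so $\limsup_{\eta\to0}\Phi(z_\eta)\le\Phi_*$.

Put $\Psi_n=f(x_{n+1})+\tau_n\Phi(x_{n+1})$, and apply Lemma 2.4 to $\lambda(f+\tau_n\Phi)$. The choice $\xi=x_n$ shows that $\Psi_n$ is nonincreasing. The choice $\xi=z_\eta$ gives

$$\sum_{j\le n}\Psi_j\le C\eta^{-d}+Cn\eta^2+\Phi(z_\eta)\sum_{j\le n}\tau_j .$$

Take $\eta=n^{-1/(d+2)}$. Since $n^{d/(d+2)}=o(n\tau_n)$, we obtain

$$\sum_{j\le n}(\Psi_j-\tau_j\Phi_*)\le o(n\tau_n).$$

By (4.4), $\liminf\Psi_j/\tau_j\ge\Phi_*$. Hence the last bound also holds for the sum over $\theta n\le j\le n$, for any fixed $\theta\in(0,1)$. Monotonicity gives $\limsup\Psi_n/\tau_n\le\theta^{-\alpha}\Phi_*$. Letting $\theta\to1$, we conclude that $f(x_n)\to0$ and $\limsup\Phi(x_n)\le\Phi_*$.

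Lemma 3.6(iii) and (4.4) now give the first two assertions. For the last one, write

$$\int_F|x_n-\rho|=\int_F(x_n-\rho)+2\int_F(\rho-x_n)_+ .$$

The first term has upper limit at most $z_s(F)=0$, and the second tends to zero by dominated convergence. □

### 4.5. An Example in $L_2([0,1])$.

**Example 1.** Let $\psi$ be any Gaussian, and let

$$z=\mathbf 1_{[1/4,1/2]}+m\,\delta_{3/4},\qquad b=Kz .$$

Run Algorithm 3.4 with $\lambda=\|K\|^{-2}$, $\tau_n=(n+2)^{-1/2}$ and $h_n=0$.

If $m=0$, then $x_n\to\mathbf 1_{[1/4,1/2]}$ in $L_2$, by Theorem 1.2 applied to $\{w_n\}$. If $m>0$, however small, Theorem 4.1 shows that $x_n\to0$ in measure on $[0,1]$. At the same time $Kx_n\to b$ and $\int_{1/4}^{1/2}x_n\to1/4$.

For every $m\ge0$, the iterates of Algorithm 4.4 converge to $1$ in $L_1([1/4,1/2])$.
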